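\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\one{\mathbf{1}}
\def\kb{\kappa_{\rm b}}
\def\ks{\kappa_{\rm s}}
\def\kt{\kappa_{\rm t}}
\def\Vs{V_{\rm s}}
\def\Vt{V_{\rm t}}

\begin{document}

\title{The least excess of non-probabilistic odds\\ under repeated forced bets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In Judd's odds forecasting game a forecaster issues odds that sum to
  more than one, and takes bets without seeing them. We ask how fast the
  excess over one can decrease if the winnings of every client are to stay
  bounded above. For forced unit bets on independent draws from $m$ events
  with fixed positive probabilities, the threshold at round~$n$ is
  $\kappa\sqrt{(\log\log n)/(2n)}$. We determine $\kappa$ exactly for a
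  forecaster who sees past bets and outcomes, for one who sees only
  outcomes, and for one who fixes all odds in advance knowing the true
  probabilities. Unless the events are equally likely, the three constants
  are strictly increasing in that order. The first two thresholds can be
  approached without knowing the probabilities, using a moving average that
  forgets almost all the data. Odds formed from the observed frequencies,
  with fixed multiples of the same vanishing margin, do no better than the
  third.
\end{abstract}

\section{Introduction}

Suppose an office quotes odds every day on the same few events, and pays
out on a bet placed at those odds. The office does not want a profit, but
it does want to stay open. It therefore quotes odds that sum to a little
more than one, and it hopes to reduce the excess as its records grow. How
quickly can it do so, and how should the excess be shared among the events?

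\citet{Judd} proposed such non-probabilistic odds as a forecast product,
and set the forecaster the goal of avoiding bankruptcy with as little
excess as possible; see also the sustainable odds of \citet{Smith}. A
distinctive rule of Judd's game is that the forecaster never learns how the
client bets. This is what separates a scientist from a bookmaker. Judd
computes odds at which the next bet of an informed client has expected
pay-out zero, when averaged over a posterior distribution. Breaking even on
each bet, however, is a different matter from surviving all of them. Here
we find the least excess needed for survival in his game of forced unit
bets.

Section~\ref{sec:maths} states the game and the main theorem, and then
constructs first the client's strategies and second the forecaster's.
Section~\ref{sec:examples} works out the case of two events, and shows that
Judd's odds for the frequency model are almost surely bankrupted in
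repeated play.

\subsection{Three kinds of forecaster}

We compare a \emph{bookmaker}, who sees past outcomes and bets, a
\emph{scientist}, who sees only past outcomes, and a \emph{tariff}, which
is a sequence of odds fixed in advance. A tariff may be computed from the
true probabilities. Since the draws are independent, one might expect that
past outcomes are then of no further use.

This is not so. The client can win by luck, and there are two kinds of
luck. An event can occur unusually often for a while, or a client who moves
between events at random can happen to pick the right days. The first kind
shows in the outcomes, and a scientist can cancel it by following recent
frequencies. The second kind shows only in the bets. The three thresholds
measure the cost of these two kinds of luck.

\subsection{Earlier work}

The closest sharp results we know are those of \citet{Bhatt} and
\citet{Tal}, who find the least overround that protects a bookmaker in the
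worst case. In their game all bets are on one outcome, the number of rounds
is known, and the bets are seen. \citet{Zhao} allow a new and arbitrary
outcome in every round. Their forecaster sees the stakes and drives the
\emph{average} loss to zero. These results do not give a threshold for
bounded total loss over an unlimited sequence of draws, nor do they treat
hidden bets.

The idea that prices should follow experience for reasons other than
estimation is known in insurance. \citet{Jones} observed that geometrically
weighted premiums have stability properties even when the statistical model
does not call for them. Ruin under adapted premiums is studied by
\citet{Asmussen99} and \citet{Asmussen21}. There the insurer faces a given
stream of claims, whereas our client chooses the risk in secret each day.
The cancelling of visible luck is also akin to defensive forecasting
\citep{Vovk}, and an unknown horizon is known to change a sharp constant in
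prediction with expert advice \citep{Harvey}.

\section{Computation of solvent odds}\label{sec:maths}

\subsection{The game}

There are $m\ge2$ events. Let $\Delta$ be the set of probability vectors on
them, $\one_i$ its vertices, and $\|\cdot\|$ the maximum norm. Nature has a
fixed $\pi\in\Delta$ with every $\pi_i>0$. In round~$n$ the Forecaster
issues odds $q_n(i)>0$ with total $s_n=\sum_iq_n(i)\ge1$. The Client then
stakes one unit, in proportions $A_n\in\Delta$. Finally Nature draws $X_n$
from~$\pi$, independently of all that went before. The pay-out and the
Client's winnings are
\[
  g_n=\frac{A_n(X_n)}{q_n(X_n)}-1,\qquad G_n=\sum_{k\le n}g_k .
\]
The Client may know $\pi$, sees the odds and past outcomes, may randomise,
and has unlimited credit. All three kinds of Forecaster may know~$\pi$, and
the scientist and the bookmaker may randomise, independently of the Client.

The Forecaster is \emph{bankrupted} if $\sup_nG_n=\infty$, so that no
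reserve is large enough. The Forecaster is \emph{solvent} if
$G_n\to-\infty$ almost surely for every Client, and
\[
  \lim_{K\to\infty}\ \sup_{\rm Clients}\ \Pr\Big(\sup_nG_n>K\Big)=0 .
\]
To measure the excess put
\[
  \ell_n=\log\log(n+16),\qquad \epsilon_n=\sqrt{\ell_n/(2n)},\qquad
  \phi_n=\sqrt{2n\ell_n}\sim\sum_{k\le n}\epsilon_k ,
\]
and define the Forecaster's \emph{loading} as
$\limsup_n\phi_n^{-1}\sum_{k\le n}(s_k-1)$. An excess
$s_n-1\sim\gamma\epsilon_n$ has loading~$\gamma$, but the definition also
allows the excess to be collected irregularly.

A \emph{schedule} is a measurable $a\colon(0,1]\to\Delta$ with
$\int_0^1a(u)\,du=\pi$. Define the positive constants of the bookmaker, the
scientist and the tariff by
\begin{align}
  \kb^2&=m-1,\nonumber\\
  \ks^2&=\max_{\text{schedules }a}\ \int_0^12u\sum_i
         \frac{a_i(u)(1-a_i(u))}{\pi_i}\,du,\label{eq:ks}\\
  \kt^2&=m-1+\sum_{i<j}|\pi_i-\pi_j|.\nonumber
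\end{align}

\begin{theorem}\label{thm:main}
  Take any of the three kinds of Forecaster, and let $\kappa$ be its
  constant.
  \begin{enumerate}
  \item[(a)] For each $\gamma<\kappa$ there is a Client, who always stakes
    the whole unit on one event, such that every Forecaster of this kind is
    almost surely bankrupted on the event that the loading is less
    than~$\gamma$.
  \item[(b)] For each $\theta>1$ there is a solvent Forecaster of this kind
    with $s_n-1\sim\theta\kappa\epsilon_n$ almost surely. For the scientist
    and for the bookmaker a single rule, which does not use $\pi$, achieves
    this for every $\pi$ with positive entries.
  \item[(c)] If $\pi$ is uniform the three constants are equal. Otherwise
    $\kb<\ks<\kt<\sqrt2\,\kb$.
  \end{enumerate}
\end{theorem}

The next three subsections prove (c), (a) and (b) in turn.

\subsection{An optimisation problem}\label{sec:opt}

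For $a,b\in\Delta$ define
\[
  \Vt(a)=\sum_i\frac{a_i}{\pi_i}-1,\quad
  \Vs(a)=\sum_i\frac{a_i(1-a_i)}{\pi_i},\quad
  h_i(b)=\sum_j\frac{(\one_i(j)-b_j)^2}{\pi_j}.
\]
If the odds are $\pi$ and the Client bets on an event drawn from~$a$, then
$\Vt(a)$ is the variance of the pay-out, and $\Vs(a)$ is the mean of its
conditional variance given the outcome. In the following lemma the first
integral will serve the Client and the second the Forecaster.

\begin{lemma}\label{lem:dual}
  Let $(V,\kappa)$ be $(\Vs,\ks)$ or $(\Vt,\kt)$. There are a schedule~$a$
  with finitely many discontinuities, a function $b\colon(0,1]\to\Delta$
  that is Lipschitz on each $[\delta,1]$, $\delta>0$, and a vector $c$ with
  $\pi\cdot c=0$, such that
  \begin{equation}\label{eq:dual}
    \kappa^2=\int_0^12uV(a(u))\,du=\int_0^1F(u)\,du,\qquad
    F(u)=\max_i\{2uh_i(b(u))-c_i\}.
  \end{equation}
  For the scientist $\kappa$ and $c$ are continuous functions of~$\pi$. For
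  the tariff $b\equiv\pi$.
\end{lemma}

\begin{proof}
  Consider the scientist. For a vector $c$ let $a(u,c)$ maximise
  $2u\Vs(a)-c\cdot a$ over~$\Delta$, and let $J(c)$ be the integral of the
  maximum over $0<u\le1$. By completing the square, $a(u,c)$ is the
  projection onto $\Delta$ of the point with coordinates
  $\frac12-\pi_ic_i/(4u)$, in the norm $(\sum_ix_i^2/\pi_i)^{1/2}$. It is
  therefore unique, and Lipschitz in $u$ on $[\delta,1]$. Uniqueness makes
  the convex function $J$ differentiable, with gradient
  $-\int_0^1a(u,c)\,du$.

  On the plane $\pi\cdot c=0$ we have
  $J(c)\ge\max_i(-c_i)\ge\|c\|\min_i\pi_i$, so $J$ has a minimiser~$c$
  there. The gradient at $c$ is a multiple of $\pi$ and its coordinates sum
  to~$-1$, so $a=a(\cdot,c)$ is a schedule. For any schedule~$a'$,
  \[
    \int_0^12u\Vs(a')\,du=\int_0^1\{2u\Vs(a')-c\cdot a'\}\,du\le J(c),
  \]
  with equality exactly when $a'=a$ almost everywhere. Thus $J(c)=\ks^2$.

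  The difference $h_i(a)-\partial_i\Vs(a)$ does not depend on~$i$. By the
  first order conditions, every $i$ with $a_i(u)>0$ therefore maximises
  $2uh_i(a(u))-c_i$. Also $\sum_ia_ih_i(a)=\Vs(a)$. With $b=a$ we get
  $F=2u\Vs(a)-c\cdot a$, which gives~(\ref{eq:dual}).

  A second minimiser $c'$ gives the same continuous schedule, so $c_i-c_i'$
  has a common value on the support of~$a(u)$. This value is locally
  constant in~$u$, and hence constant. Each $i$ lies in some support, and
  $\pi\cdot(c-c')=0$, so $c=c'$. The minimiser is thus unique and locally
  bounded in~$\pi$, and $J$ is jointly continuous in $(\pi,c)$. Continuity
  of $c$ and $\ks$ follows.

  For the tariff, order the events so that $\pi_1\ge\dots\ge\pi_m$. Put
  $u_i=\pi_1+\dots+\pi_i$, $u_0=0$, and $v_i=h_i(\pi)=1/\pi_i-1$. Let
  $a(u)=\one_i$ on $(u_{i-1},u_i]$, and define $c$ by $\pi\cdot c=0$ and
  $c_{i+1}-c_i=2u_i(v_{i+1}-v_i)$. Then $j=i$ maximises $2uv_j-c_j$ on that
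  interval, and both integrals equal
  \[
    \sum_iv_i(u_i^2-u_{i-1}^2)=\sum_i(u_i+u_{i-1})-1
    =\sum_{i,j}\max(\pi_i,\pi_j)-1=\kt^2 .\qedhere
  \]
\end{proof}

We can now prove part~(c). Every schedule has
$\int_0^12u\Vt(a)\,du\le\kt^2$, because $2u\Vt(a)-c\cdot a\le F$ for the
tariff's $c$ and~$F$. Moreover
\[
  \Vs(a)=\Vt(a)-\sum_i(a_i-\pi_i)^2/\pi_i,\qquad \Vs(\pi)=m-1 .
\]
Hence $\kb\le\ks\le\kt$. If $\ks=\kt$, then the maximiser in~(\ref{eq:ks})
is $a\equiv\pi$, so $\kt=\kb$ and $\pi$ is uniform. If $a$ is the tariff's
schedule, then $\pi+x(a-\pi)$ gives the value
$\kb^2+x(\kt^2-\kb^2)-x^2\kt^2$ in~(\ref{eq:ks}). This exceeds $\kb^2$ for
small $x>0$ when $\pi$ is not uniform. Finally
$\sum_{i<j}|\pi_i-\pi_j|<\sum_{i<j}(\pi_i+\pi_j)=m-1$.

\subsection{Optimal Client strategies}\label{sec:client}

Besides standard martingale inequalities we use three classical facts.
\begin{enumerate}
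\item[(i)] If a martingale $Z_n$ has bounded increments, and the sum $v_n$
  of their conditional variances tends to infinity, then
  $\limsup Z_n/\sqrt{2v_n\log\log v_n}=1$ almost surely \citep{Stout70}.
\item[(ii)] If $Z$ is a sum of independent centred variables, bounded by a
  fixed constant, and $Z$ has variance~$v$, then
  $\Pr(Z>x\sqrt v)\ge e^{-(1+o(1))x^2/2}$, uniformly as $x\to\infty$ and
  $x/\sqrt v\to0$. This is Kolmogorov's lower bound
  \citep[Section~5.2]{Stout74}.
\item[(iii)] Adapted events almost surely occur infinitely often if their
  conditional probabilities given the past have infinite sum
  \citep[Section~12.15]{Williams}.
\end{enumerate}

We may assume $0<\gamma<\kappa$. If the loading is less than~$\gamma$, then
for some integer~$M$
\begin{equation}\label{eq:budget}
  \sum_{k\le n}(s_k-1)\le\gamma\phi_n+M\quad\text{for all }n .
\end{equation}
Fix $M$, and alter the Forecaster to issue $\pi$ from the first round at
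which (\ref{eq:budget}) would fail. Our Client will not depend on~$M$, so
it is enough to bankrupt this altered Forecaster almost surely. Thus we
assume (\ref{eq:budget}) always holds. In this subsection $C$ denotes
constants that depend only on~$\pi$.

\subsubsection{Cheap and ordinary rounds}

Put $\bar V=1/\min_i\pi_i$, which bounds $\Vs$ and $\Vt$, and $L=2\bar V$.
Call round $n$ \emph{cheap} if $\pi_i/q_n(i)>1+L\epsilon_n$ for some~$i$.
The Client then bets on such an event. In the analysis we replace the
pay-out by the smaller amount $(1+L\epsilon_n)1\{X_n=i\}/\pi_i-1$, which
has mean~$L\epsilon_n$. In the other, \emph{ordinary}, rounds the Client
bets on an event drawn privately from a distribution $a_n$, to be
specified. All pay-outs are now bounded by a constant~$C$.

Let $e_n(i)=1-\pi_i/q_n(i)$ in ordinary rounds and $e_n=0$ in cheap rounds.
Then $-L\epsilon_n\le e_n(i)\le1$, and by the Cauchy--Schwarz inequality
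$\pi\cdot e_n\le1-1/s_n\le s_n-1$. Hence
$\|e_n\|\le\bar V(s_n-1+L\epsilon_n)$, and
\begin{equation}\label{eq:esum}
  \sum_{k\le n}\|e_k\|\le C\phi_n\quad\text{for large }n.
\end{equation}
Given the past and the current odds, an ordinary pay-out has mean
$-a_n\cdot e_n$ and variance $\Vt(a_n)+O(\|e_n\|)$. Azuma's maximal
inequality on dyadic blocks and (\ref{eq:esum}) give a constant $C_0$,
depending only on $\pi$, such that almost surely
\begin{equation}\label{eq:floor}
  G_n\ge-C_0\phi_n\quad\text{for large }n.
\end{equation}

The mean of a cheap round compensates for any variance it loses. Indeed
$\sqrt v\ge\sqrt x-y/\sqrt x$ whenever $v,y\ge0$, $x>0$ and $v\ge x-y$.
Since $\kappa\ge1$, for $v,y\ge0$ we have
\begin{equation}\label{eq:root}
  v\ge\kappa^2T-\bar Vy\quad\Longrightarrow\quad
  \sqrt{2v\ell_T}\ge\kappa\phi_T-Ly\epsilon_T .
\end{equation}

\subsubsection{Playing a bookmaker}

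Take $a_n=\pi$, and let $y_n$ count the cheap rounds up to~$n$. The
conditional means sum to at least $Ly_n\epsilon_n-\gamma\phi_n-M$. The
conditional variances sum to $v_n\ge(m-1)n-\bar Vy_n-O(\phi_n)$. Also $v_n$
is of exact order~$n$, because a cheap round has variance at least
$\min_i(1/\pi_i-1)>0$. By (i) and~(\ref{eq:root}), almost surely
$\limsup G_n/\phi_n\ge\kb-\gamma>0$.

\subsubsection{Playing a scientist or a tariff}

Take $V$ and $a$ from Lemma~\ref{lem:dual}, and put
$\delta=(\kappa-\gamma)/5$. For a large integer $B$, stage~$j$ consists of
the rounds $S<n\le BS$, where $S=B^j$. At the start of the stage the Client
secretly draws a target date $T\in[S,BS]$, with $\log T$ uniformly
distributed. The Client uses
\[
  a_n=a(\sqrt{n/T})\quad\text{for }S<n\le T,
\]
and $a_n=\pi$ for the rest of the stage. The odds do not depend on $T$ or
on the Client's draws. In what follows $j$ is large, probabilities are
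conditional on the history before the stage, and estimates are uniform in
that history. Unmarked sums are over $S<n\le T$.

\emph{The cost of the bets.} Fix the odds of the stage, and put
\[
  f(T)=(2T\ell_S)^{-1/2}\sum\big(a(\sqrt{n/T})-\pi\big)\cdot e_n .
\]
By (\ref{eq:esum}), $|f|\le C$. Because $a$ is a schedule,
\[
  \int_n^{BS}\big(a(\sqrt{n/T})-\pi\big)\frac{dT}{T^{3/2}}
  =-\frac2{\sqrt n}\int_0^{\sqrt{n/(BS)}}(a(u)-\pi)\,du ,
\]
and the absolute values of the coordinates of this vector sum to at most
$4/\sqrt{BS}$. Using (\ref{eq:esum}) again, the mean of $f(T)$ over the
target date is at most $C/\log B$. When this is below $\delta/2$, we have
$f(T)\le\delta$ with probability at least $\alpha=\delta/(2C+2\delta)$.

Put $R=((C_0+\bar V)/\delta)^2$, and take $B$ so large that also
$\Pr(T<RS)\le\alpha/2$. Then with probability at least $\alpha/2$ both
\begin{equation}\label{eq:cost}
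  \sum a_n\cdot e_n\le(\gamma+\delta)\phi_T+M
  \quad\text{and}\quad (C_0+\bar V)\phi_S\le\delta\phi_T .
\end{equation}

\emph{The variance of the bets.} Against a tariff let $\G$ be generated by
the earlier history and~$T$. Against a scientist let $\G$ contain, in
addition, all the odds and outcomes of the stage. In both cases the
pay-outs of the stage are independent given~$\G$. Let $\mu$ and $v$ be the
mean and variance of $\sum g_n$ given~$\G$, and let $y$ count the cheap
rounds in $(S,T]$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:muv}
  \mu\ge Ly\epsilon_T-\sum a_n\cdot e_n-o(\phi_T),\qquad
  v\ge\sum_{\rm ordinary}V(a_n)-o(T).
\end{equation}
For the tariff this follows from the moments already computed. For the
scientist, an ordinary round contributes $a_n(X_n)/q_n(X_n)-1$ to~$\mu$,
and $a_n(X_n)(1-a_n(X_n))/q_n(X_n)^2$ to~$v$. Averaged over $X_n$ these are
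$-a_n\cdot e_n$ and $\Vs(a_n)+O(\|e_n\|)$. A cheap round contributes its
pay-out to $\mu$ and nothing to~$v$. Given $T$, the deviations from the
averages are bounded martingale differences. By Chebyshev's inequality
their sums are at most $\sqrt T\ell_T^{1/4}$ in absolute value with
probability $1-o(1)$. This proves~(\ref{eq:muv}).

By Riemann sums and (\ref{eq:dual}),
$\sum_{1\le n\le T}V(a(\sqrt{n/T}))=\kappa^2T+o(T)$. So
$v\ge\kappa^2T-\bar V(S+y)-o(T)$. Combine (\ref{eq:root}), (\ref{eq:cost})
and (\ref{eq:muv}), noting that $LS\epsilon_T\le\bar V\phi_S$. On an event
of $\G$ that has probability at least $\alpha/3$,
\begin{equation}\label{eq:reach}
  \mu+\sqrt{2v\ell_T}\ge(\kappa-\gamma-3\delta)\phi_T+C_0\phi_S
  =2\delta\phi_T+C_0\phi_S .
\end{equation}

\emph{The Client's luck.} For large $j$,
\[
  \Pr\Big(\sum g_n\ge\mu+\sqrt{2v\ell_T}-\delta\phi_T\Bigm|\G\Big)
  \ge e^{-\ell_T}.
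\]
If $v\le\delta^2T/4$ this follows from Chebyshev's inequality. Otherwise
$\delta^2T/4<v\le CT$, and it follows from (ii) with
$x=(1-\delta')\sqrt{2\ell_T}$ for a small fixed $\delta'>0$.

By (\ref{eq:reach}), the event $\sum g_n\ge\delta\phi_T+C_0\phi_S$ has
conditional probability at least $\alpha e^{-\ell_{BS}}/3$, which is of
order~$1/j$. By (iii) it occurs in infinitely many stages. With
(\ref{eq:floor}) this gives $\sup_nG_n=\infty$, and part~(a) is proved.

\subsection{Optimal Forecaster strategies}\label{sec:forecaster}

Let $\F_n$ describe everything just before $X_n$ is drawn, including $q_n$
and~$A_n$. No constant or error bound in this subsection depends on the
Client.

\subsubsection{A forgetful model}

Put $w_n=1+n/\sqrt{\ell_n}$ and $\eta_n=1/w_n$. Starting from the uniform
distribution~$p_1$, define
\begin{equation}\label{eq:model}
  p_{n+1}=(1-\eta_n)p_n+\eta_n\one_{X_n}.
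\end{equation}
This moving average has a memory of about $w_n=o(n)$ rounds. We show that
the memory is long enough for the Forecaster to calculate as if $p_n$ were
true, and short enough to cancel the luck of any one event.

Since $0\le w_n-w_{n-1}\le\ell_n^{-1/2}\le1$, the vector $p_{n+1}$ is an
average of $p_1$ and $\one_{X_1},\dots,\one_{X_n}$ with weights at
most~$\eta_n$. By Hoeffding's inequality
$\sum_n\Pr(\|p_n-\pi\|>n^{-1/3})<\infty$. So $p_n\to\pi$ almost surely, and
\[
  \tau=\inf\{n\ge N\colon\|p_n-\pi\|>n^{-1/3}\}
\]
is infinite with probability tending to one as $N\to\infty$. Fix a
large~$N$.

Let $D$ denote relative entropy, and put $\Psi_n=w_{n-1}D(p_n\|\pi)$.
Potentials of this type are familiar in on-line density estimation
\citep{Azoury}. From (\ref{eq:model}),
\[
  D(p_{n+1}\|\pi)=(1-\eta_n)D(p_n\|\pi)
  +\eta_n\log\frac{p_n(X_n)}{\pi_{X_n}}+D(p_{n+1}\|p_n).
\]
The last term is at most the corresponding $\chi^2$ divergence, which is
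less than $\eta_n^2/p_n(X_n)$. Multiply by $w_n$, use
$(w_n-1)/w_{n-1}\le1-1/n$ for large~$n$, and exponentiate. For
$N\le n<\tau$ and any $\F_n$-measurable function $f$ of the outcome, we
obtain
\begin{equation}\label{eq:transfer}
  E\big(e^{f(X_n)+\Psi_{n+1}}\mid\F_n\big)
  \le e^{(1-1/n)\Psi_n+C\eta_n}\sum_ip_n(i)e^{f(i)} .
\end{equation}
The expectation on the left is under Nature's $\pi$, while the average on
the right is under the Forecaster's~$p_n$.

\begin{lemma}\label{lem:drift}
  Let $U_n\ge0$ be $\F_n$-measurable with $U_N\le K$, and let
  $0<\beta\le1$. Suppose that
  $E(e^{U_{n+1}}\mid\F_n)\le e^{(1-\beta/n)U_n+C\eta_n}$ for $N\le n<\tau$.
  Then, with $C'=\max(K,C/\beta)$,
  \[
    E(e^{U_n};\ \tau\ge n)\le e^{C'\sqrt{\ell_n}}\qquad(n\ge N).
  \]
  For each $\delta>0$, the probability that $\tau=\infty$ and
  $U_n>(1+\delta)\ell_n$ for some $n\ge n_0$ tends to zero as
  $n_0\to\infty$, at a rate depending only on the constants.
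\end{lemma}

\begin{proof}
  Write $z_n$ for the logarithm of the expectation. Jensen's inequality and
  $\eta_n\le\sqrt{\ell_n}/n$ give
  $z_{n+1}\le(1-\beta/n)z_n+C\sqrt{\ell_n}/n$, and the first claim follows
  by induction. For $S\ge N$ the process
  $1\{\tau\ge n\}\exp(U_n-C\sum_{S\le k<n}\eta_k)$, $n\ge S$, is a
  non-negative supermartingale. By Ville's maximal inequality, the
  probability that $\tau=\infty$ and $U_n>(1+\delta)\ell_S$ somewhere in
  $[S,2S]$ is at most $\exp(-(1+\delta)\ell_S+O(\sqrt{\ell_S}))$. This is
  summable over $S=2^j$.
\end{proof}

By (\ref{eq:transfer}) with $f=0$ the lemma applies to~$\Psi_n$, so
$\Psi_n=O(\ell_n)$ almost surely. Fix an event $i$ and put
$x_n=\log(p_n(i)/\pi_i)$. Pinsker's inequality gives
$x_n=O(\sqrt{\ell_n/w_n})$. By~(\ref{eq:model}),
\[
  \frac{1\{X_n=i\}}{p_n(i)}-1=w_n\Big(\frac{p_{n+1}(i)}{p_n(i)}-1\Big)
  =w_n(x_{n+1}-x_n)+O(\eta_n).
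\]
Sum by parts, using $\sum_{k\le n}(w_k-w_{k-1})/\sqrt{w_k}\le2\sqrt{w_n}$.
Almost surely
\begin{equation}\label{eq:cancel}
  \sum_{k\le n}\Big(\frac{1\{X_k=i\}}{p_k(i)}-1\Big)
  =O(\sqrt{w_n\ell_n})=o(\phi_n).
\end{equation}
With $\pi$ in place of $p_k$, this sum would be of order $\phi_n$
infinitely often.

\subsubsection{The scientist and the tariff}

Let $\ks(p)$ and $c(p)$ be the quantities of Lemma~\ref{lem:dual}, computed
with $p$ in place of~$\pi$. The scientist issues
\begin{equation}\label{eq:odds}
  q_n(i)=p_n(i)\,e^{\epsilon_nr_i(p_n)},\qquad
  r_i(p)=\theta\ks(p)+\frac{c_i(p)}{2\ks(p)} .
\end{equation}
Write $\kappa=\ks(\pi)$. Since $p\cdot r(p)=\theta\ks(p)$, Jensen's
inequality gives $s_n\ge1$, and continuity gives
$s_n-1\sim\theta\kappa\epsilon_n$.

Fix a small $\delta>0$. For large $j$ put $T=T_j=\lceil(1+\delta)^j\rceil$,
$S=\lceil\delta^2T\rceil$ and $\lambda=2\epsilon_T/\kappa$. For
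$S\le n\le T$ put $u_n=\sqrt{n/T}$ and $b_n=b(u_n)$, with $b$ from
Lemma~\ref{lem:dual}. Split the pay-out as
\begin{equation}\label{eq:split}
  g_n=\xi_n+\Big(\frac{b_n(X_n)}{p_n(X_n)}-1\Big),\qquad
  \xi_n=\frac{A_n(X_n)}{q_n(X_n)}-\frac{b_n(X_n)}{p_n(X_n)} .
\end{equation}
The function $b$ has bounded variation on $[\delta,1]$. By
(\ref{eq:cancel}) and summation by parts, the partial sums of the bracket
over $[S,T]$ are almost surely $o(\phi_T)$, uniformly. They do not involve
the Client.

For $n<\tau$ the variable $\xi_n$ is bounded. If $X_n$ had
distribution~$p_n$, its mean would be
$-\epsilon_n(A_n\cdot r(\pi)+o(1))$, and its second moment would be
\[
  \sum_i\frac{(A_n(i)-b_n(i))^2}{\pi_i}+o(1)
  \le\sum_iA_n(i)h_i(b_n)+o(1),
\]
by convexity. Also $\lambda=(2+o(1))u_n\epsilon_n/\kappa$. The logarithm of
the $p_n$-average of $e^{\lambda\xi_n}$ is therefore at most
\[
  \lambda\epsilon_n\Big(\sum_iA_n(i)\frac{2u_nh_i(b_n)-c_i}{2\kappa}
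  -\theta\kappa+o(1)\Big)\le\lambda d_n,
\]
where $d_n=\epsilon_n(F(u_n)/(2\kappa)-\theta\kappa+\delta)$.
By~(\ref{eq:transfer}),
\[
  1\{\tau\ge n\}\exp\Big(\Psi_n+\sum_{S\le k<n}
  (\lambda\xi_k-\lambda d_k-C\eta_k)\Big),\qquad S\le n\le T+1,
\]
is a supermartingale. By Lemma~\ref{lem:drift} its initial mean is at most
$\exp(O(\sqrt{\ell_T}))$, and $\sum_{S\le k\le T}\eta_k=O(\sqrt{\ell_T})$.
Ville's inequality shows that on $\{\tau=\infty\}$
\[
  \sum_{k=S}^n\xi_k\le\frac{(1+\delta)\ell_T}{\lambda}+\sum_{k=S}^nd_k
  \qquad(S\le n\le T),
\]
except with probability $\exp(-(1+\delta)\ell_T+O(\sqrt{\ell_T}))$. These
probabilities are summable over~$j$.

Now $\ell_T/\lambda=\kappa\phi_T/2$. For $T_{j-1}<n\le T_j$, Riemann sums
and (\ref{eq:dual}) give
\[
  \frac1{\phi_T}\sum_{k=S}^nd_k
  =\int_\delta^{u_n}\Big(\frac{F(u)}{2\kappa}-\theta\kappa+\delta\Big)du+o(1)
  =\frac\kappa2-\theta\kappa+O(\delta).
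\]
Choose $\delta$ small, then $N$ large, and then $n_0$ large. Outside an
event whose probability is as small as we please, uniformly over Clients,
every $n\ge n_0$ satisfies
\[
  G_n\le G_{S-1}-\tfrac12(\theta-1)\kappa\phi_n ,
\]
where $S\le n$ is the start of its window. By induction
$G_n\le\max_{k<n_0}G_k$ for all~$n$, and then the same inequality gives
$G_n\to-\infty$. The odds before round $n_0$ take finitely many positive
values, so that maximum has a bound independent of the Client. The
scientist is solvent.

The tariff is $q_n(i)=\pi_ie^{\epsilon_nr_i}$, with
$r_i=\theta\kt+c_i/(2\kt)$ and the tariff's~$c$. The same proof applies
with $p_n=b_n=\pi$, $\Psi_n=0$ and $\tau=\infty$. The bracket
in~(\ref{eq:split}) is then zero.

\subsubsection{The bookmaker}

Put $\gamma=\theta\kb$, and choose $\sigma$ with $\kb<\sigma<\gamma$. The
bookmaker keeps an account $Y_n$ of the Client's luck. Let $Y_1=0$ and
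$\zeta_n=g_n+\gamma\epsilon_n$, and let $Y_{n+1}$ be the point of
$[0,\gamma\phi_{n+1}]$ nearest to $Y_n+\zeta_n$. The odds are
\[
  q_n(i)=p_n(i)\exp\Big\{\gamma\epsilon_n
  +\frac{\lambda_n}2\Big(\frac1{p_n(i)}-m\Big)\Big\},\qquad
  \lambda_n=\frac{Y_n}{\sigma^2(n+1)}=O(\epsilon_n).
\]
Thus the excess is moved towards the rare events when the Client has been
lucky. The second term in the exponent has $p_n$-average zero, so $s_n\ge1$
and $s_n-1\sim\gamma\epsilon_n$.

Let $N\le n<\tau$, and put $Q=\sum_iA_n(i)/p_n(i)$. Under $p_n$ the bounded
variable $\zeta_n$ has mean $-\lambda_n(Q-m)/2+O(\epsilon_n^2)$, and second
moment at most $Q-1+O(\epsilon_n)$. The terms in $Q$ cancel, so the
logarithm of the $p_n$-average of $e^{\lambda_n\zeta_n}$ is at most
$\lambda_n^2(m-1)/2+O(\epsilon_n^3)$. For $\Phi_n=Y_n^2/(2\sigma^2n)$ we
have
\[
  \Phi_{n+1}\le\frac n{n+1}\Phi_n+\lambda_n\zeta_n+O(1/n),\qquad
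  \frac{\lambda_n^2}2\le\frac{\Phi_n}{\sigma^2(n+1)} .
\]
By (\ref{eq:transfer}), Lemma~\ref{lem:drift} applies to
$U_n=\Phi_n+\Psi_n$, with $2\beta=1-(m-1)/\sigma^2$.

Fix $\sigma'\in(\sigma,\gamma)$. For large $N$ and $n_0$, outside an event
of uniformly small probability, $Y_n\le\sigma'\phi_n$ for all $n\ge n_0$.
The upper limit on the account then never acts again, so
$Y_{n+1}\ge Y_n+\zeta_n$, and
\[
  G_n\le G_{n_0-1}+\sigma'\phi_{n+1}-\gamma\sum_{k=n_0}^n\epsilon_k
  \longrightarrow-\infty .
\]
The odds before round $n_0$ have a fixed positive lower bound, so the
bookmaker is solvent. This completes the proof of Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

\subsection{An event and its complement}

Let $\pi=(\rho,1-\rho)$ with $0<\rho\le1/2$, and let $t\in[0,1)$ solve
$t(1-\log t)=1-2\rho$, where $0\log0=0$. For $c=(2t/\rho,-2t/(1-\rho))$ the
maximiser of $2u\Vs(a)-c\cdot a$ has $a_1(u)=\frac12\max(0,1-t/u)$. Its
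integral is~$\rho$, so this is the optimal schedule of
section~\ref{sec:opt}. Integration gives
\[
  \kb^2=1,\qquad
  \ks^2=\frac{1-t^2+2t^2\log t}{4\rho(1-\rho)},\qquad
  \kt^2=2(1-\rho).
\]
Table~\ref{tab:two} lists some values. In the ordinary rounds of a stage,
the Client playing a scientist begins by backing the likely event, and
moves towards an even mixture as the target date approaches.

\begin{table}[ht]
  \centering
  \begin{tabular}{|l|c||c|c|c|}
    \hline
    $\rho$ & $t$ & Bookmaker & Scientist & Tariff\\
    \hline
    0.5  & 0    & 1 & 1     & 1\\
    0.25 & 0.19 & 1 & 1.063 & 1.225\\
    0.1  & 0.44 & 1 & 1.167 & 1.342\\
    0.01 & 0.81 & 1 & 1.326 & 1.407\\
    \hline
  \end{tabular}
  \caption{Threshold loadings for an event of probability $\rho$ and its
    complement.}
  \label{tab:two}
\end{table}

\subsection{Frequency model with linear utility}

Let $\hat\pi_n$ be the observed frequencies before round~$n$, with
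$\hat\pi_1$ arbitrary, and let $\bar\pi$ be the posterior mean under a
uniform prior. Judd's odds minimise $\sum_iq(i)$, subject to the posterior
mean of $\max_i\pi_i/q(i)$ being one. The constraint implies
$q(i)\ge\bar\pi_i$. The posterior variance of $\pi_i$ is at most
$\bar\pi_i/n$, so the constraint is met by $q=s\bar\pi$ for some
$s\le1+\sum_i(n\bar\pi_i)^{-1/2}$. These odds therefore equal
$\hat\pi_n+O(n^{-1/2})$ almost surely. Their loading is zero, and by
Theorem~\ref{thm:main}(a) they are almost surely bankrupted.

The obvious remedy is to inflate them. It does not reach the scientist's
threshold unless $\pi$ is uniform.

\begin{theorem}\label{thm:freq}
  Suppose a scientist's odds almost surely satisfy
  \[
    q_n(i)=\hat\pi_n(i)(1+r_i\epsilon_n)+o(\epsilon_n)
  \]
  for a fixed vector $r$, which may depend on~$\pi$. If the loading
  $\pi\cdot r$ is less than~$\kt$, then a sequence of bets fixed in advance
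  bankrupts this scientist almost surely.
\end{theorem}

\begin{proof}
  On a suitable probability space
  $\sum_{k\le n}(\one_{X_k}-\pi)=Z(n)+o(\sqrt n)$ almost surely, where $Z$
  is a Brownian motion with the covariance of $\one_{X_1}$ \citep{Einmahl}.
  The process $W(x)=Z(x)-\int_0^xZ(y)\,dy/y$ is again such a Brownian
  motion, as a calculation of covariances shows \citep{Jeulin}.

  The pay-out of a bet on $i$ is
  \[
    \frac{1\{X_n=i\}-\pi_i}{\pi_i}
    +(1\{X_n=i\}-\pi_i)\Big(\frac1{q_n(i)}-\frac1{\pi_i}\Big)
    +\Big(\frac{\pi_i}{q_n(i)}-1\Big).
  \]
  By the law of the iterated logarithm $q_n-\pi=O(\epsilon_n)$ almost
  surely. Since $\sum\epsilon_n^2/n<\infty$, martingale convergence and
  Kronecker's lemma show that the middle terms sum to $o(\sqrt n)$. The
  last term is $-(\hat\pi_n(i)-\pi_i)/\pi_i-r_i\epsilon_n+o(\epsilon_n)$.
  A Client who always backs $i$ therefore has winnings
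  \begin{equation}\label{eq:bm}
    W_i(n)/\pi_i-r_i\phi_n+o(\phi_n).
  \end{equation}

  Let $a$ be the tariff's schedule and $B$ a large integer. In the rounds
  $T/B<n\le T$, where $T=B^j$, bet $A_n=a(\sqrt{n/T})$. The winnings of
  this stage are a sum of at most $m$ increments of the
  processes~(\ref{eq:bm}). They equal
  $\Xi_j-(\pi\cdot r+O(B^{-1/2})+o(1))\phi_T$, where the $\Xi_j$ are
  independent centred normal variables with variance
  $(\kt^2-O(1/B)+o(1))T$. By the Borel--Cantelli lemmas, both
  $\Xi_j/\phi_T$ and $|\Xi_j|/\phi_T$ have upper limit $\kt-O(1/B)$. In
  particular, all earlier stages together eventually contribute
  $O(B^{-1/2})\phi_T$. Hence
  $\limsup G_n/\phi_n\ge\kt-\pi\cdot r-O(B^{-1/2})$, which is positive for
  large~$B$.
\end{proof}

\section{Summary, discussion and conclusions}

We have found the least loading at which odds survive repeated forced unit
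bets on independent, identically distributed draws. Hiding the bets
multiplies it by $\ks/\kb$. This factor is one for equally likely events,
and otherwise lies strictly between one and~$\sqrt2$. Hiding the true
probabilities does not change the threshold of either the scientist or the
bookmaker.

This bears on the reading of the excess as a measure of model error. In the
long run, the leading part of the excess needed for solvency pays for the
Client's luck, and a perfect model does not remove it. Indeed, when the
events are not equally likely and $\theta$ is close enough to one, the
deliberately imperfect model~(\ref{eq:model}) with the odds~(\ref{eq:odds})
is solvent at a loading that bankrupts every tariff, and every inflated
frequency model of Theorem~\ref{thm:freq}.

The results have limits. They are asymptotic, and $\log\log n$ grows so
slowly that they should not be read as recommendations for a short record.
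We have not decided what happens at the thresholds themselves. We have also
kept a perfect model class, and have not treated bets of the Client's
entire wealth. It would be interesting to know the thresholds for dependent
outcomes, where following recent frequencies would serve both to cancel
luck and to correct the model.

\end{document}
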